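# The cost of Gaussian posteriors in PAC-Bayes certificates for wide neural networks, via second-order Poincaré inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-vacuous PAC-Bayes certificates for neural networks (NNs) are commonly computed with a Gaussian posterior and a Gaussian prior centred at the random initialization. How much is lost by requiring the posterior to be Gaussian has so far been studied through experiments. We determine this loss, at the level of rates in the sample size $m$, for wide NNs of any fixed depth with a smooth activation. For learning a halfspace, with the prior variance tuned, the best certificate is $m^{-1/3+o(1)}$ over diagonal Gaussians, $m^{-1/2+o(1)}$ over all Gaussians, and $m^{-1+o(1)}$ over all posteriors. The lower bounds hold whenever the inputs have positive density along a piece of noiseless decision boundary, once the width exceeds $m^{2/3}$ by a small power. The proof treats the NN's output as a functional of a Gaussian vector and applies the Poincaré inequality twice. This gives a quantitative central limit theorem that is uniform over Gaussian posteriors. It also shows that no posterior covariance of moderate complexity can remove the noise in the non-linear part of the NN.

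## 1. Introduction

Fix $d,L,n\ge1$, and let $\mathcal X$ be the closed unit ball of $\mathbb R^d$. Let $\theta\in\mathbb R^D$ collect: i) weights $W^{(0)}\in\mathbb R^{n\times d}$, $W^{(1)},\dots,W^{(L-1)}\in\mathbb R^{n\times n}$ and $w\in\mathbb R^n$; ii) biases $b^{(0)},\dots,b^{(L-1)}\in\mathbb R^n$ and $b\in\mathbb R$. The NN of depth $L$, width $n$ and activation $\tau$ maps $x\in\mathcal X$ to $f_\theta(x)$, where
$$
h^{(1)}=W^{(0)}x+b^{(0)},\qquad h^{(l+1)}=\frac{W^{(l)}\tau(h^{(l)})}{\sqrt n}+b^{(l)},\qquad f_\theta(x)=b+\frac{\langle w,\tau(h^{(L)})\rangle}{\sqrt n}. \tag{1}
$$
A distribution $Q$ on $\mathbb R^D$, called a posterior, defines a stochastic classifier. For a random example $(x,y)\in\mathcal X\times\{\pm1\}$ and an independent $\theta\sim Q$, its risk is $R(Q)=\mathbb P(yf_\theta(x)\le0)$. We write $\hat R(Q)$ for its empirical risk on $m\ge8$ i.i.d. examples.

Draw an initialization $\theta_0\sim\mathcal N(0,I)$ and consider the priors $P_\lambda=\mathcal N(\theta_0,\lambda I)$, with $\lambda$ in a deterministic set $\Lambda\subset(0,1]$ of at most $m$ values. The inequality of Seeger (2002) and Maurer (2004), with a union bound, shows that with probability at least $1-\delta$, for all $Q$ and all $\lambda\in\Lambda$,
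$$
R(Q)\le\mathcal B(Q,\lambda):=\sup\Big\{p\in[0,1]:\ \mathrm{kl}(\hat R(Q),p)\le\frac{\mathrm{KL}(Q\|P_\lambda)+\log(2m^{3/2}/\delta)}{m}\Big\}. \tag{2}
$$
Here $\mathrm{kl}$ is the relative entropy between Bernoulli laws. We call $\mathcal B$ the certificate. Building on Langford and Caruana (2001), Dziugaite and Roy (2017) obtained non-vacuous guarantees for overparametrized NNs by minimizing a certificate of this form over $\lambda$ and over diagonal Gaussians $Q$.

Gaussian posteriors are chosen for computational reasons, which raises the question of what the choice costs. For linear classifiers in finite dimension, Alquier et al. (2016) proved that Gaussian posteriors attain the rates known for unrestricted ones. For NNs the evidence is empirical. Pitas (2020) observed that optimizing a diagonal covariance brings little gain, and advocated richer covariances. Ujváry et al. (2023) asked explicitly how much tightness factorized Gaussians lose, and estimated gaps of several percentage points by Hamiltonian Monte Carlo. To our knowledge it was not known whether the loss affects the rate in $m$, or whether a full covariance removes it.

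The closest theoretical work is that of Clerico et al. (2023), who proved that a wide stochastic NN with one hidden layer and independent weights has an approximately Gaussian output, and used this to optimize the certificate. Coker et al. (2022) showed that mean-field variational inference returns the prior predictive at infinite width, for odd activations and a prior centred at zero. Livni and Moran (2020) proved a limitation of PAC-Bayes bounds for thresholds, with a data distribution chosen against the prior. None of these works compares the rates of different posterior families.

### 1.1 Our contributions

We show that the best certificate over each of three families has the following order $\mathcal R(\lambda)$, for $1/m\le\lambda\le1$.

| Posterior family | $\mathcal R(\lambda)$ | Order at the best $\lambda$ |
|---|---|---|
| Diagonal Gaussians | $m^{-1/3}+(\lambda m)^{-1}$ | $m^{-1/3}$ |
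| All Gaussians | $(\lambda/m)^{1/3}+(\lambda m)^{-1}$ | $m^{-1/2}$ |
| All distributions | $(\lambda m)^{-1}$ | $m^{-1}$ |

Let $a>0$ be arbitrarily small. The lower bounds hold up to constants, for every problem with a piece of noiseless boundary without margin and every $n\ge m^{2/3+a}$. The upper bounds hold up to a factor $m^a$, for halfspaces and every $n\ge m^2$. A full covariance therefore improves the exponent, but does not recover that of the optimal posterior.

Our starting point is the approach of Bordino et al. (2024). They obtain quantitative central limit theorems (QCLTs) for a NN at initialization from the gradient and Hessian of its output, through second-order Poincaré inequalities. This approach does not need independent layers or identically distributed neurons, and both properties fail under a general Gaussian posterior. We use it to prove a QCLT for stochastic NNs of any depth with correlated weights. The variance in this QCLT is always at least of order $\lambda^2$, and this floor produces the exponent $1/2$.

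Two further ingredients come from earlier work. Bounding the operator norm of the Hessian through the sup norm of the back-propagated vectors is due to Liu et al. (2020). The balance between margin and complexity behind the exponent $1/3$ is the one in PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002).

### 1.2 Organization of the paper

Section 2 gives the two Gaussian inequalities that we use. Section 3 contains the QCLT for stochastic NNs, and Section 4 the bounds on certificates. Section 5 discusses their scope. All proofs are in the appendices.

## 2. Preliminaries on second-order Poincaré inequalities

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a random vector $Y$ we set $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. Throughout, $Z\sim\mathcal N(0,I_D)$ and $\zeta\sim\mathcal N(0,1)$. The Kolmogorov and $1$-Wasserstein distances satisfy $d_{KS}(Y,\zeta)\le2\sqrt{d_{W_1}(Y,\zeta)}$.

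In this section $F\in C^2(\mathbb R^D)$, and $F$ and its first two derivatives have polynomial growth. The Gaussian Poincaré inequality is $\operatorname{Var}F(Z)\le\mathbb E|\nabla F(Z)|^2$. Its second-order version controls the distance to a Gaussian law.

**Theorem 1** (Chatterjee, 2009; Nourdin et al., 2009). *If $\mathbb EF(Z)=0$ and $\operatorname{Var}F(Z)=1$, then, for a universal constant $C$,*
$$
d_{W_1}(F(Z),\zeta)\le C\,\big(\mathbb E|\nabla F(Z)|^4\big)^{1/4}\big(\mathbb E\|\nabla^2F(Z)\|^4\big)^{1/4}.
$$

We also need to compare $F$ under two Gaussian measures. The next lemma does this by the same device of applying the Poincaré inequality twice.

**Lemma 2.** *Suppose that, for some $k\ge0$ and all $z,u\in\mathbb R^D$,*
$$
|\nabla F(z+u)-\nabla F(z)|\le\kappa(z)\,|u|\,(1+|u|/\sqrt n)^k,\qquad \|\kappa(Z)\|_{L^4}\le\varepsilon. \tag{3}
$$
*Put $G=\mathbb E\nabla F(Z)$ and $H=\mathbb E\nabla^2F(Z)$. Let $S=I+A$ be symmetric, and let $|\mu|^2+\|A\|_F^2\le\rho^2\le n$. Then*
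$$
U=F(\mu+SZ)-F(Z)-\langle G,\mu+AZ\rangle
$$
*satisfies, with $C$ depending only on $k$,*
$$
\sqrt{\operatorname{Var}U}\le C\varepsilon(1+\|S\|)\rho,\qquad|\mathbb EU-\operatorname{tr}(HA)|\le C\varepsilon\rho^2 .
$$

The proof is in Appendix A. When $\varepsilon$ is small, a change of covariance thus acts on the linear part of $F$ and only translates the remainder.

## 3. QCLTs for stochastic NNs

The following assumption is in force from now on. It holds for tanh, the logistic sigmoid, softplus, GELU and SiLU.

**(A)** The activation $\tau$ is $C^\infty$, each of its derivatives of order at least one is bounded, and $\mathbb E\tau'(t\zeta)>0$ for all $t\ge1$.

Fix $a,\delta\in(0,1)$. Constants $c,C>0$ may depend on $a,\delta,d,L,\tau$ and the data distribution. They never depend on $n,m,\lambda$ or $Q$. We put $s=\sqrt\lambda$.

A non-degenerate Gaussian posterior is the law $Q_{\mu,S}$ of $\theta_0+s(\mu+SZ)$, with $S$ symmetric and positive definite. Since $\log t\le t-1$,
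$$
2\,\mathrm{KL}(Q_{\mu,S}\|P_\lambda)=|\mu|^2+\operatorname{tr}(S^2-I-2\log S)\ge|\mu|^2+\|S-I\|_F^2. \tag{4}
$$
Keeping $\theta_0$ fixed, we split the output under the prior into its mean, its linear part and a remainder $N_x$:
$$
F_x(Z):=f_{\theta_0+sZ}(x)=\mathbb E_ZF_x+\langle G_x,Z\rangle+N_x,\qquad G_x=\mathbb E_Z\nabla F_x(Z). \tag{5}
$$

**Theorem 3.** *Let $n\ge C$. With probability at least $1-\delta$ over $\theta_0$, the following holds for all $x\in\mathcal X$, all $\lambda\in(0,1]$ and all $Q=Q_{\mu,S}$ with $1+|\mu|^2+\|S-I\|_F^2\le\rho^2\le cn$. If $\theta\sim Q$ and $\sigma_x^2=\operatorname{Var}N_x+|SG_x|^2$, then*
$$
d_{W_1}\Big(\frac{f_\theta(x)-\mathbb E_Qf_\theta(x)}{\sigma_x},\ \zeta\Big)\le C(1+\|S\|)\,\rho\,n^{-1/2+a}. \tag{6}
$$
*Moreover $\sigma_x^2\ge c\lambda^2$, and $\sigma_x^2\ge c\lambda$ if $S$ is diagonal.*

The proof is in Appendix C, and rests on the gradient and Hessian estimates of Appendix B. The theorem is uniform in $Q$, so it covers posteriors trained on the data by any method. For smooth activations it extends the Gaussian limit of Clerico et al. (2023) to every depth and to correlated weights. When $\|S\|$ is bounded, it remains informative for divergences almost as large as the width.

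## 4. Rates of PAC-Bayes certificates

Our lower bounds need the two classes to touch somewhere.

**(B)** There are a unit vector $e$, an open ball $O\subset e^\perp$ (a point if $d=1$), a continuous $\gamma:O\to\mathbb R$ and $t_0>0$ with the following property. The set $\{\xi+(\gamma(\xi)+t)e:\xi\in O,\ |t|<t_0\}$ lies in $\mathcal X$, the input has a density bounded below by a positive constant on it, and the label on it is $\operatorname{sign}t$.

Nothing is assumed outside this set. The first result is a trade-off between risk and complexity that does not involve the sample.

**Theorem 4.** *Assume (B) and let $n\ge C$. With probability at least $1-\delta$ over $\theta_0$, the following holds for all $\lambda\in(0,1]$ and all $Q$, where $\rho^2=1+2\,\mathrm{KL}(Q\|P_\lambda)$.*

*i) If $\lambda\rho^2\le c$, then $R(Q)\ge c$.*

*ii) If $Q$ is Gaussian and $\rho^2\le n^{1-a}$, then $R(Q)\ge c\sqrt\lambda/\rho$.*

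*iii) If $Q$ is a diagonal Gaussian and $\rho^2\le n^{1-a}$, then $R(Q)\ge c/\rho$.*

The proof is in Appendix D. Part i) is the cost of undoing the random function computed at initialization. Once that cost is paid, the mean output has slope at most of order $\sqrt\lambda\rho$. Noise of standard deviation $\sigma$ then causes errors on a strip of width of order $\sigma/(\sqrt\lambda\rho)$ around the boundary. The two variance floors in Theorem 3 give ii) and iii).

**Theorem 5.** *Assume (B), and let $m\ge C$ and $n\ge m^{2/3+a}$. With probability at least $1-2\delta$, for all $\lambda\in\Lambda$ and each family $\mathcal Q$ in the table of Section 1.1,*
$$
\inf_{Q\in\mathcal Q}\mathcal B(Q,\lambda)\ge c\min\{1,\mathcal R(\lambda)\}.
$$

This is also proved in Appendix D. The proof uses only that the certificate is valid and is at least $c\min\{1,\rho^2/m\}$. It therefore applies to every PAC-Bayes inequality with these two properties. The next theorem shows that all three lower bounds are attained.

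**Theorem 6.** *Let $x$ be uniform on $\mathcal X$, and let $y=\operatorname{sign}\langle e,x\rangle$ for a unit vector $e$. Let $m\ge C$, $n\ge m^2$ and $\lambda\in[1/m,1]$. With probability at least $1-\delta$, for each family $\mathcal Q$ in the table of Section 1.1,*
$$
\inf_{Q\in\mathcal Q}\mathcal B(Q,\lambda)\le Cm^a\,\mathcal R(\lambda).
$$

The proof is in Appendix E. With $\Lambda=\{2^{-j}:0\le j<m\}$, Theorems 5 and 6 give the last column of the table. The optimal order is reached at $\lambda\asymp m^{-1/2}$ for general Gaussians, and at $\lambda=1$ for the other two families.

The exponent $2/3$ in the width condition of Theorem 5 cannot be lowered in general. For $L=1$ and $n\le m$, Appendix E gives a diagonal Gaussian with certificate $O(n\log m/m)$, which is $o(m^{-1/3})$ when $n\le m^{2/3-a}$.

## 5. Discussion

For wide NNs, restricting the posterior to be Gaussian costs a power of the sample size, even for halfspaces. The two gaps have different causes. A diagonal covariance cannot shrink the linear part of the output cheaply, because that part is spread over many coordinates. Indeed, our diagonal upper bound keeps the prior covariance, so learning the variances does not change the exponent. This agrees with the experiments of Pitas (2020).

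A full covariance can shrink the linear part, but not the remainder $N_x$. Reducing $\lambda$ makes $N_x$ smaller and makes it more expensive to undo the initialization, and the balance of these two effects gives $m^{-1/2}$. The remainder vanishes for a NN that is linearized in its parameters, so this obstruction is not visible after linearization.

Our results have limits. The input dimension and the depth are fixed, and the constants are not meant for numerical use. The upper bounds lose a factor $m^a$ and assume $n\ge m^2$. The lower bounds concern the stochastic classifier and the priors $P_\lambda$; they do not cover priors learned from data or initializations with zero output. Finally, (A) excludes ReLU. There we expect $\operatorname{Var}N_x$ to be of order $\lambda^{3/2}$, which would change the middle exponent, but we have not proved this.

## Appendix A. Proof of Lemma 2

Letting $u\to0$ in (3) gives $\|\nabla^2F(z)\|\le\kappa(z)$. The vector $\Delta=\mu+AZ$ is Gaussian with $\mathbb E|\Delta|^2\le\rho^2$, so $\|\Delta\|_{L^p}\le C_p\rho$ for every $p$. As a function of $Z$,
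$$
\nabla U=S\big(\nabla F(Z+\Delta)-\nabla F(Z)\big)+A\big(\nabla F(Z)-G\big).
$$
By (3), Hölder's inequality and $\rho\le\sqrt n$, the first term has $L^2$ norm at most $C\|S\|\varepsilon\rho$. The second term is centred, and the Poincaré inequality applied to each of its coordinates gives
$$
\mathbb E|A(\nabla F(Z)-G)|^2\le\mathbb E\|A\nabla^2F(Z)\|_F^2\le\varepsilon^2\|A\|_F^2 .
$$
The Poincaré inequality for $U$ now gives the variance bound.

For the mean, integrating (3) along a segment yields
$$
\mathbb E\big|F(Z+\Delta)-F(Z)-\langle\nabla F(Z),\Delta\rangle\big|\le\mathbb E\big[\kappa(Z)|\Delta|^2(1+|\Delta|/\sqrt n)^k\big]\le C\varepsilon\rho^2 .
$$
Gaussian integration by parts gives $\mathbb E\langle\nabla F(Z)-G,\Delta\rangle=\operatorname{tr}(HA)$, which completes the proof. ∎

## Appendix B. Gradient and Hessian estimates for a deep NN

### B.1 Deterministic estimates

Fix a unit vector $e\in\mathbb R^d$, and let $\partial_e$ be the derivative in $x$ along $e$. Put $\tilde W^{(l)}=n^{-1/2}W^{(l)}$ for $l\ge1$, and $J^{(l)}=\operatorname{diag}\tau'(h^{(l)})$. The backward vectors $g^{(l)}$ and the vectors $\dot h^{(l)}=\partial_eh^{(l)}$ are given by
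$$
g^{(L)}=w,\quad g^{(l)}=\tilde W^{(l)\top}J^{(l+1)}g^{(l+1)},\qquad\dot h^{(1)}=W^{(0)}e,\quad\dot h^{(l+1)}=\tilde W^{(l)}J^{(l)}\dot h^{(l)} .
$$
The blocks of $\nabla_\theta f$ are
$$
\begin{gathered}
\partial_bf=1,\qquad\nabla_wf=n^{-1/2}\tau(h^{(L)}),\qquad\nabla_{b^{(l)}}f=n^{-1/2}J^{(l+1)}g^{(l+1)},\\
\nabla_{W^{(0)}}f=(\nabla_{b^{(0)}}f)\,x^\top,\qquad\nabla_{W^{(l)}}f=(\nabla_{b^{(l)}}f)\,\big(n^{-1/2}\tau(h^{(l)})\big)^\top\quad(l\ge1).
\end{gathered}\tag{7}
$$
With $\odot$ the coordinatewise product, define at the point $(\theta,x)$
$$
\begin{gathered}
B=1+n^{-1/2}\max_l\max\{\|W^{(l)}\|,|b^{(l)}|,|w|\},\\
M=1+\max_l\big(\|g^{(l)}\|_\infty+\|\dot h^{(l)}\|_\infty\big),\qquad M_2=1+n^{-1/2}\max_l|g^{(l)}\odot\dot h^{(l)}| .
\end{gathered}
$$

**Lemma 7.** *There are $C,k$ such that, for all $\theta,u\in\mathbb R^D$ and $x\in\mathcal X$, with $\Gamma=CB^k(1+|u|/\sqrt n)^k$,*
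$$
|f_{\theta+u}(x)-f_\theta(x)|\le\Gamma|u|, \tag{8}
$$
$$
|\nabla_\theta f_{\theta+u}(x)-\nabla_\theta f_\theta(x)|\le\Gamma Mn^{-1/2}|u|, \tag{9}
$$
$$
|\partial_ef_{\theta+u}(x)-\partial_ef_\theta(x)|\le\Gamma|u|\big(M_2+M^2n^{-1/2}|u|\big). \tag{10}
$$
*Here $B,M,M_2$ are evaluated at $\theta$ only.*

*Proof.* The constants in $\Gamma$ may grow from line to line. For a quantity $Y$, write $[Y]$ for its value at $\theta+u$ minus its value at $\theta$. Note that $B(\theta+u)\le B(\theta)+|u|/\sqrt n$ and $\|[\tilde W^{(l)}]\|\le|u|/\sqrt n$.

By induction over the layers, the vectors $h^{(l)},\tau(h^{(l)}),g^{(l)},\dot h^{(l)}$ have norm at most $\Gamma\sqrt n$ on the segment from $\theta$ to $\theta+u$, and $|[h^{(l)}]|\le\Gamma|u|$. Hence (7) gives $|\nabla_\theta f|\le\Gamma$ on this segment, which proves (8).

Since $\tau''$ is bounded, $|[J^{(l)}]z|\le C\|z\|_\infty|[h^{(l)}]|$ for every vector $z$. Therefore
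$$
|[J^{(l)}g^{(l)}]|\le C|[g^{(l)}]|+\Gamma M|u|,\qquad|[g^{(l)}]|\le B\,|[J^{(l+1)}g^{(l+1)}]|+\Gamma|u| .
$$
Starting from $|[g^{(L)}]|\le|u|$, we obtain $|[J^{(l)}g^{(l)}]|\le\Gamma M|u|$ for all $l$. Inserting this in (7) proves (9). The same argument, run forward, gives $|[\dot h^{(l)}]|\le\Gamma M|u|$.

For (10), write
$$
\partial_ef=n^{-1/2}w^\top J^{(L)}\tilde W^{(L-1)}\cdots J^{(1)}W^{(0)}e
$$
and move the factors from $\theta$ to $\theta+u$ one at a time, starting from the right. Moving a weight factor changes the product by at most $\Gamma|u|$. Moving $J^{(l)}$ changes it by $n^{-1/2}\langle g^{(l)},[J^{(l)}](\dot h^{(l)}+[\dot h^{(l)}])\rangle$. By the Cauchy–Schwarz inequality, this is at most
$$
Cn^{-1/2}\big(|g^{(l)}\odot\dot h^{(l)}|+M|[\dot h^{(l)}]|\big)\,|[h^{(l)}]|
$$
in absolute value, which proves (10). ∎

### B.2 Moment estimates

Evaluate all quantities at $\theta=\theta_0+sZ$, and regard them as random functions of $(x,s)\in\mathbb T=\mathcal X\times[0,1]$. For such a function $Y$, with values in a Euclidean space, write $Y\prec\epsilon_n$ if
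$$
\mathbb E\|Y\|_{C^j(\mathbb T)}^p\le C_{j,p}\,\epsilon_n^p\qquad\text{for all }j,p,
$$
where the expectation is over $\theta_0$ and $Z$.

It suffices to check such moment bounds for each partial derivative at each point, uniformly over $\mathbb T$. This follows from the Sobolev embedding, whose constant does not depend on the target dimension because it can be applied to one-dimensional projections. The property $Y\prec1$ is preserved by products, averages, conditional expectations, and composition with smooth functions whose derivatives grow polynomially.

We need two more objects. First, with $W_0^{(l)}$ the weights in $\theta_0$, define
$$
v^{(1)}=W_0^{(0)}e,\qquad v^{(l+1)}=n^{-1/2}W_0^{(l)}v^{(l)},\qquad\phi_l=n^{-1}\langle v^{(l)},\tau(h^{(l)})\rangle .
$$
Second, since $\tau$ is not constant, there are $t_1\in\mathbb R$ and $\eta>0$ such that $|\tau|,|\tau'|\ge\eta$ on $[t_1-2\eta,t_1+2\eta]$. Fix a smooth non-zero $\psi:\mathbb R\to[0,1]$ supported in $[t_1-\eta,t_1+\eta]$. Write $h_i^{(L)}=\check h_i+s\zeta_i$, where $\zeta_i$ is the coordinate of $Z$ attached to $b_i^{(L-1)}$. Then $\check h_i$ does not depend on $\zeta_i$.

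**Lemma 8.** *i) Uniformly in $i$ and $l$, we have $h_i^{(l)},\dot h_i^{(l)},g_i^{(l)},v_i^{(l)}\prec1$. Also $f\prec1$ and $\nabla_\theta f\prec1$.*

*ii) There are deterministic functions $\chi_1,\chi_2\ge c$ on $\mathbb T$ such that*
$$
\phi_L-\langle e,x\rangle\chi_1\prec n^{-1/2},\qquad\frac1n\sum_{i=1}^n\psi(\check h_i)-\chi_2\prec n^{-1/2}.
$$

*Proof.* i) Suppose that $Y=(Y_1,\dots,Y_n)$ depends only on the layers below $W^{(l)}$, and that $Y_j\prec1$ uniformly in $j$. Conditionally on those layers of $\theta_0$ and $Z$, a derivative of order $p$ of $(\tilde W^{(l)}Y)_i$ at a fixed point is centred Gaussian, with variance at most $C_pn^{-1}\sum_j\|Y_j\|_{C^p}^2$. Thus $(\tilde W^{(l)}Y)_i\prec1$. The same argument applies to $n^{-1/2}\langle w,Y\rangle$. Induction over the layers proves the claims for $h$, $\dot h$, $v$ and $f$.

The claim for $g^{(L)}=w$ is immediate. For $l<L$,
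$$
g_i^{(l)}=n^{-1/2}w^\top J^{(L)}\tilde W^{(L-1)}\cdots J^{(l+1)}W^{(l)}_{\cdot i},
$$
and the same induction applies, starting from the column $W^{(l)}_{\cdot i}$. The claim for $\nabla_\theta f$ follows from (7).

ii) Put $q_l=n^{-1}|\tau(h^{(l)})|^2$, $q_0=|x|^2$ and $\phi_0=\langle e,x\rangle$. Given the layers below, the pairs $(v_i^{(l+1)},h_i^{(l+1)})$ are i.i.d. and centred Gaussian. Their covariance is $\phi_l$, and the second component has variance $V_l=(1+s^2)(1+q_l)$. By Gaussian integration by parts, the conditional means of $q_{l+1}$ and $\phi_{l+1}$ are $\alpha(V_l)$ and $\phi_l\beta(V_l)$, where
$$
\alpha(V)=\mathbb E\tau(\sqrt V\zeta)^2,\qquad\beta(V)=\mathbb E\tau'(\sqrt V\zeta).
$$
The deviations from these means are $\prec n^{-1/2}$, by i) and the Marcinkiewicz–Zygmund inequality applied conditionally to each derivative.

Define $\bar q_0=|x|^2$, $\bar V_l=(1+s^2)(1+\bar q_l)$ and $\bar q_{l+1}=\alpha(\bar V_l)$. The functions $\alpha,\beta$ are smooth on $[1,\infty)$, with derivatives of polynomial growth. Induction therefore gives $q_l-\bar q_l\prec n^{-1/2}$, and the first claim follows with $\chi_1=\prod_{l=0}^{L-1}\beta(\bar V_l)$.

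The $\check h_i$ are conditionally i.i.d. centred Gaussian with variance $1+(1+s^2)q_{L-1}$. The same reasoning gives the second claim, with $\chi_2=\mathbb E\psi\big(\zeta\sqrt{1+(1+s^2)\bar q_{L-1}}\big)$. Both $\chi_1$ and $\chi_2$ are continuous, positive and independent of $n$, so they are bounded below on $\mathbb T$. ∎

### B.3 A good set of initializations

Each of the following variables has all moments bounded uniformly in $n$:
$$
\sup_{\mathbb T}B,\quad n^{-a}\sup_{\mathbb T}M,\quad\sup_{\mathbb T}M_2,\quad\|f\|_{C^1},\quad\|\nabla_\theta f\|_{C^1},\quad\sqrt n\,\sup_{\mathbb T}\Big|\frac1n\sum_i\psi(\check h_i)-\chi_2\Big| . \tag{11}
$$
For $B$ this is the standard bound on norms of Gaussian matrices. For $M$, bounding a maximum by a sum gives $\mathbb E\sup_{\mathbb T}M^p\le C_pn$, and we take $p\ge1/a$. The other cases follow directly from Lemma 8.

Fix $p$ large enough, depending on $L$, for the applications of Hölder's inequality below. Let $\Omega_a$ be the event that the conditional $p$-th moments of the variables (11), given $\theta_0$, are at most $C$. By Markov's inequality we can choose $C$ so that $\mathbb P(\Omega_a)\ge1-\delta/4$.

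## Appendix C. Proof of Theorem 3

Fix $\theta_0\in\Omega_a$. All expectations are over $Z$, and we drop the index $x$. By (9), $F$ satisfies (3) with
$$
\kappa=C\lambda n^{-1/2}B^kM,\qquad\varepsilon=C\lambda n^{-1/2+a}. \tag{12}
$$
We have $\nabla F(Z)=s\nabla_\theta f_{\theta_0+sZ}$, and $|\nabla_\theta f_{\theta_0+sZ}-\nabla_\theta f_{\theta_0}|\le s\|\nabla_\theta f\|_{C^1}$. Since $\nabla_\theta f_{\theta_0}$ does not depend on $Z$,
$$
|G|\le C\sqrt\lambda,\qquad\|\nabla F(Z)-G\|_{L^4}\le C\lambda,\qquad\|N\|_{L^2}\le C\lambda. \tag{13}
$$
The last bound follows from the second by the Poincaré inequality.

Put $A=S-I$ and
$$
Y=F(Z)-\mathbb EF+\langle AG,Z\rangle=N+\langle SG,Z\rangle .
$$
Gaussian integration by parts gives $\mathbb E[NZ]=0$, so $\operatorname{Var}Y=\sigma^2$.

*The variance floors.* Let $Z_w$ be the block of $Z$ attached to $w$. Given the other coordinates, $Y$ is affine in $Z_w$, with coefficient $sn^{-1/2}\tau(h^{(L)})+(AG)_w$. Since $G_w=sn^{-1/2}\mathbb E\tau(h^{(L)})$,
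$$
\sigma^2\ge\mathbb E\big|sn^{-1/2}\tau(h^{(L)})+(AG)_w\big|^2=\frac\lambda n\sum_i\operatorname{Var}\tau(h_i^{(L)})+|(SG)_w|^2. \tag{14}
$$
Let $\pi_i=\mathbb E\psi(\check h_i)\in[0,1]$. By (11), $\sum_i\pi_i\ge c_1n$ for some $c_1>0$ and all large $n$. For $t$ in the support of $\psi$, and $\zeta'$ an independent copy of $\zeta$,
$$
\operatorname{Var}\tau(t+s\zeta)\ge\tfrac12\eta^2\lambda\,\mathbb E\big[(\zeta-\zeta')^2\mathbf 1_{\{|\zeta|,|\zeta'|\le\eta\}}\big],\qquad\mathbb E\tau(t+s\zeta)^2\ge\eta^2\,\mathbb P(|\zeta|\le\eta).
$$
Conditioning on $\check h_i$ gives $\operatorname{Var}\tau(h_i^{(L)})\ge c\lambda\pi_i$ and $\mathbb E\tau(h_i^{(L)})^2\ge c\pi_i$. The first bound and (14) give $\sigma^2\ge c\lambda^2$.

If $S$ is diagonal, at most $4\rho^2$ of its diagonal entries are below $1/2$. Every index $i$ whose entry for $w_i$ is at least $1/2$ contributes at least $\frac{\lambda}{4n}\mathbb E\tau(h_i^{(L)})^2$ to (14). When $4\rho^2\le c_1n/2$, these indices have $\sum\pi_i\ge c_1n/2$. Hence $\sigma^2\ge c\lambda$.

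*The Gaussian approximation.* By (13), $\|\nabla Y\|_{L^4}\le|SG|+C\lambda\le C\sigma$. Also $\nabla^2Y=\nabla^2F$. Theorem 1 gives $d_{W_1}(Y/\sigma,\zeta)\le C\varepsilon/\sigma$.

Under $Q$, the centred output has the law of $Y+U-\mathbb EU$, with $U$ as in Lemma 2. So the left side of (6) is at most $C(1+\|S\|)\rho\,\varepsilon/\sigma$. Now use (12) and $\sigma\ge c\lambda$. ∎

## Appendix D. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Take $e$ from (B), and fix a boundary point $x_*=\xi_*+\gamma(\xi_*)e$ with $\xi_*\in O$. The output bias in $\theta_0$ is an independent standard Gaussian, so $|f_{\theta_0}(x_*)|\ge\delta/2$ with probability at least $1-\delta/2$. We work on the intersection of this event with $\Omega_{a/4}$.

*Part i).* By (11), $f_{\theta_0}$ is $C$-Lipschitz on $\mathcal X$. It therefore has constant sign, and absolute value at least $\delta/4$, on a ball of radius $c$ around $x_*$. By (B), both labels have positive mass in this ball. Hence $yf_{\theta_0}(x)\le-\delta/4$ with probability at least $c$ over $(x,y)$.

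The inequality of Talagrand (1996) states that the squared $2$-Wasserstein distance to a standard Gaussian is at most twice the relative entropy. So we can realize $\theta\sim Q$ as $\theta_0+s(Z+\Delta)$ with $\mathbb E|\Delta|^2\le\rho^2$. By Markov's inequality, with probability at least $1/2$ we have $|\Delta|\le2\rho$, $B\le C$ and $\|f\|_{C^1}\le C$. On that event, if $s\rho\le1$, then (8) gives
$$
\sup_x|f_\theta(x)-f_{\theta_0}(x)|\le s\|f\|_{C^1}+Cs|\Delta|\le Cs\rho .
$$
For $\lambda\rho^2\le c_0$ with $c_0$ small, this is below $\delta/4$. Thus $R(Q)\ge c$.

*Parts ii) and iii).* By i), and because $\sqrt\lambda/\rho\le1/\rho\le1$, we may assume $\lambda\rho^2>c_0$. Write $Q=Q_{\mu,S}$.

*Step 1: reduction to bounded covariance.* Define $S_-=\min(S,2I)$ by functional calculus, and let $S_+=(S^2-S_-^2)^{1/2}$. Then $Q$ is the mixture of the laws $Q_{\mu',S_-}$ over $\mu'=\mu+S_+Z'$, with $Z'$ standard Gaussian. Since $t^2\le4(t-1)^2$ for $t\ge2$, (4) gives $\mathbb E|\mu'|^2\le4\rho^2$. Hence $|\mu'|\le4\rho$ with probability at least $3/4$.

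The risk is linear in $Q$, so it suffices to bound the risk of $Q'=Q_{\mu',S_-}$ for such a $\mu'$. We have $\|S_-\|\le2$ and $1+|\mu'|^2+\|S_--I\|_F^2\le17\rho^2$, and $S_-$ is diagonal if $S$ is. On $\Omega_{a/4}$, the bound (6) for $Q'$ is therefore at most $C\rho n^{-1/2+a/4}\le Cn^{-a/4}$.

*Step 2: the slope of the mean.* Let $\bar f(x)=\mathbb E_{Q'}f_\theta(x)$. Apply (10) at $\theta_0+sZ$ with $u=s(\mu'+(S_--I)Z)$, for which $\|u\|_{L^p}\le C_ps\rho$. Hölder's inequality and (11) give
$$
|\partial_e\bar f(x)|\le C+Cs\rho\,\big(1+n^{a/2-1/2}s\rho\big)\le C_1s\rho .
$$
The last step uses $\rho^2\le n^{1-a}$ and $s\rho\ge\sqrt{c_0}$.

*Step 3: errors near the boundary.* Let $\sigma_0$ be the lower bound on $\sigma_x$ from Theorem 3. It is $c\lambda$ in general and $c\sqrt\lambda$ in the diagonal case. For $\xi\in O$ and $0<t<t_*:=\min\{t_0,\sigma_0/(C_1s\rho)\}$, consider the points $x^\pm=\xi+(\gamma(\xi)\pm t)e$, whose labels are $\pm1$.

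Step 2 gives $\bar f(x^+)-\bar f(x^-)\le2\sigma_0$. So at one of these two points, $y\bar f(x)\le\sigma_0\le\sigma_x$. At that point, for large $n$,
$$
Q'\big(yf_\theta(x)\le0\big)\ge\mathbb P(\zeta\le-1)-Cn^{-a/8}\ge\tfrac1{10}.
$$
The map $(\xi,t)\mapsto\xi+(\gamma(\xi)+t)e$ preserves Lebesgue measure. Integrating over $\xi$ and $t$ gives $R(Q')\ge ct_*$. This is at least $c\sqrt\lambda/\rho$ in general, and at least $c/\rho$ in the diagonal case. ∎

**Proof of Theorem 5.** The supremum in (2) is non-decreasing in $\hat R(Q)$, and $\mathrm{kl}(0,p)=-\log(1-p)$. Hence $\mathcal B\ge1-e^{-\rho^2/(2m)}$. On the event where (2) holds,
$$
\mathcal B(Q,\lambda)\ge\max\big\{R(Q),\ c\min(1,\rho^2/m)\big\}. \tag{15}
$$
Apply Theorem 4 with an exponent $a'>0$ such that $(1-a')(2/3+a)\ge2/3$. By part i), either $R(Q)\ge c$ or $\rho^2\ge c/\lambda$. Thus $\mathcal B\ge c\min\{1,(\lambda m)^{-1}\}$ for every $Q$.

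It remains to obtain the first term of $\mathcal R(\lambda)$ for Gaussian $Q$. If $\rho^2>m^{2/3}$, then (15) gives $\mathcal B\ge cm^{-1/3}$, which suffices. Otherwise $\rho^2\le n^{1-a'}$, and part ii) gives
$$
\mathcal B\ge c\max\Big\{\frac{\sqrt\lambda}\rho,\frac{\rho^2}m\Big\}\ge c\Big(\frac{\sqrt\lambda}{\rho}\Big)^{2/3}\Big(\frac{\rho^2}m\Big)^{1/3}=c\Big(\frac\lambda m\Big)^{1/3}.
$$
For diagonal $Q$, part iii) gives $\mathcal B\ge cm^{-1/3}$ in the same way. ∎

## Appendix E. Proof of Theorem 6

We prove the bounds with $m^{2a}$ in place of $m^a$, which suffices because $a$ is arbitrary.

### E.1 Reductions

The inequality $\mathrm{kl}(q,p)\ge(p-q)^2/(2p)$ for $p\ge q$ implies
$$
\mathcal B(Q,\lambda)\le C\big(\hat R(Q)+(\mathrm{KL}(Q\|P_\lambda)+\log m)/m\big).
$$
Our posteriors will not depend on the sample, so $\hat R(Q)$ has conditional mean $R(Q)$ given $\theta_0$. By Markov's inequality, it is enough to bound the expectations of $R(Q)$ and of the divergence on an event $\Omega$, determined by $\theta_0$, of probability at least $1-\delta/2$.

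Let $\phi(x)=\langle e,x\rangle\chi_1(x,s)$, so that $y\phi(x)\ge c|\langle e,x\rangle|$. Suppose that, for some $r,\epsilon>0$,
$$
\sup_x\mathbb E\big[\mathbf 1_\Omega\,(f_\theta(x)-r\phi(x))^2\big]\le\epsilon^2,
$$
where the expectation is over $\theta_0$ and $\theta\sim Q$. Since $\langle e,x\rangle$ has a bounded density, Chebyshev's inequality gives
$$
\mathbb E[\mathbf 1_\Omega R(Q)]\le\mathbb E_x\min\Big\{1,\frac{C\epsilon^2}{r^2\langle e,x\rangle^2}\Big\}\le\frac{C\epsilon}r. \tag{16}
$$

We also use a low-dimensional approximation of smooth maps. Fix an $m^{-a/d}$-net of $\mathcal X$ with at most $Cm^a$ points, and let $j=\lceil d/a\rceil$. For a smooth map $Y$ from $\mathcal X$ to a Euclidean space, let $\Pi_Y$ be the orthogonal projection onto the span of its partial derivatives of order less than $j$ at the points of the net. Taylor's theorem gives
$$
\operatorname{rank}\Pi_Y\le Cm^a,\qquad\sup_x|(I-\Pi_Y)Y(x)|\le Cm^{-1}\|Y\|_{C^j}. \tag{17}
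$$

Write $\omega=(b,w)$ for the output parameters, and $\omega_0$ for their initial value. Then $f=\langle\omega,\Psi\rangle$, where $\Psi=(1,n^{-1/2}\tau(h^{(L)}))$ depends only on the hidden parameters. Evaluate $\Psi$ at $\theta_0+sZ$, and put
$$
\bar\Psi=\mathbb E_Z\Psi,\qquad\nu=(0,n^{-1/2}v^{(L)}).
$$
By Lemma 8, $|\nu|$ and the $C^j$ norms in $x$ of $\Psi$, $\bar\Psi$ and $G$ have bounded moments. Since $\langle\nu,\Psi\rangle=\phi_L$ and $n\ge m^2$, the same lemma gives
$$
\sup_x\|\langle\nu,\Psi(x)\rangle-\phi(x)\|_{L^2}\le C/m. \tag{18}
$$
By Jensen's inequality, (18) also holds for $\bar\Psi$. Finally, $\omega_0$ is independent of $(\Psi,\bar\Psi,\nu)$.

### E.2 Unrestricted posteriors

Draw the hidden parameters from the prior. Given them, set
$$
\omega=\nu+(I-\Pi_\Psi)(\omega_0+sZ_\omega)+\frac sm\Pi_\Psi Z_\omega .
$$
By the chain rule for relative entropy and (17),
$$
\mathbb E\,\mathrm{KL}(Q\|P_\lambda)\le\frac{\mathbb E|\nu-\Pi_\Psi\omega_0|^2}{2\lambda}+Cm^a\log m\le\frac{Cm^{2a}}\lambda .
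$$
The output is
$$
f=\langle\nu,\Psi\rangle+\langle\omega_0+sZ_\omega,(I-\Pi_\Psi)\Psi\rangle+\frac sm\langle Z_\omega,\Pi_\Psi\Psi\rangle .
$$
By independence and (17), the last two terms have $L^2$ norm at most $C/m$. Then (18) and (16), with $r=1$, give $\mathbb ER(Q)\le C/m$. This proves the claim for this family.

### E.3 Gaussian posteriors

Let $\Omega$ be the intersection of $\Omega_{a/2}$ with $\{|\nu|\le C,\ |\Pi_{\bar\Psi}\omega_0|^2\le Cm^a\}$. For large $C$ it has probability at least $1-\delta/2$.

Take $Q=Q_{\mu,S}$, where $s\mu$ equals $r\nu-\Pi_{\bar\Psi}\omega_0$ on the output parameters and vanishes elsewhere. For the two families we choose
$$
\begin{aligned}
&\text{diagonal:}&&S=I,&&r=\max\{1,\sqrt\lambda\,m^{1/3}\};\\
&\text{general:}&&S=I-(1-1/m)\Pi_G,&&r=\max\{1,(\lambda^2m)^{1/3}\}.
\end{aligned}
$$
On $\Omega$, in both cases,
$$
\rho^2:=1+|\mu|^2+\|S-I\|_F^2\le\frac{C(r^2+m^a)}\lambda,\qquad\mathrm{KL}(Q\|P_\lambda)\le\frac{C(r^2+m^{2a})}\lambda .
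$$
With the stated values of $r$, the second bound gives $\mathrm{KL}/m\le Cm^{2a}\mathcal R(\lambda)$. The first gives $\rho^2\le Cm^{1+a}\le n$ for large $m$.

We now apply Lemma 2 to $F_x$. On $\Omega_{a/2}$, (12) gives $\varepsilon\le C\lambda m^{a-1}$. With $A=S-I$ we have $|\operatorname{tr}(HA)|\le\varepsilon\operatorname{rank}A\le C\varepsilon m^a$. Hence $\|U\|_{L^2}\le C\lambda m^{2a}$, conditionally on any $\theta_0\in\Omega$.

Since $\mathbb E_ZF_x=\langle\omega_0,\bar\Psi(x)\rangle$ and the output block of $G_x$ is $s\bar\Psi(x)$, (5) gives
$$
F_x(\mu+SZ)=r\langle\nu,\bar\Psi(x)\rangle+\langle\omega_0,(I-\Pi_{\bar\Psi})\bar\Psi(x)\rangle+\langle SG_x,Z\rangle+N_x+U .
$$
We bound these terms in $L^2$ over $\theta_0$ and $Z$, on the event $\Omega$.

- The first term differs from $r\phi(x)$ by at most $Cr/m$, by (18).
- The second term is at most $C/m$, by independence and (17).
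- The third term is at most $C\sqrt\lambda$ in the diagonal case, by (13). In the general case it is at most $C/m$, by (17) and $|SG_x|\le|(I-\Pi_G)G_x|+|G_x|/m$.
- The sum $N_x+U$ is at most $C\lambda m^{2a}$, by (13) and the bound on $U$.

By (16), the expected risk on $\Omega$ in the diagonal case is at most
$$
C\big(m^{-1}+m^{2a}\sqrt\lambda/r\big)\le Cm^{2a}m^{-1/3}.
$$
In the general case it is at most
$$
C\big(m^{-1}+m^{2a}\lambda/r\big)\le Cm^{2a}(\lambda/m)^{1/3}.
$$
This completes the proof of Theorem 6. ∎

### E.4 Narrow NNs

We finally justify the last remark of Section 4. Keep the data of Theorem 6, and let $L=1$, $\lambda=1$ and $n\le m$, so that $D\le Cn$.

Define $\theta_*$ as follows. The first neuron has incoming weights $\eta e$, bias $t_1$ and output weight $w_1=\operatorname{sign}\tau'(t_1)$. The output bias is $-n^{-1/2}w_1\tau(t_1)$, and all other parameters vanish. Then $yf_{\theta_*}(x)\ge\eta^2n^{-1/2}|\langle e,x\rangle|$.

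Let $Q=\mathcal N(\theta_*,m^{-4}I)$. By (8), $\|f_\theta(x)-f_{\theta_*}(x)\|_{L^2}\le C\sqrt n\,m^{-2}$, so the argument for (16) gives $R(Q)\le Cn/m^2$. Also $\mathbb E\,\mathrm{KL}(Q\|P_1)\le Cn\log m$. Hence $\mathcal B(Q,1)\le Cn\log m/m$ with probability at least $1-\delta$. ∎
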